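# Test Sample Complexity from One Variance Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying the performance of a large language model (LLM) to error $\epsilon$ with confidence $1-\delta$ takes on the order of $\epsilon^{-2}\{\ln(1/\delta)+\ln\ln(1/\epsilon)\}$ test points when $\epsilon$ is not fixed in advance. This is the main theorem of Wang, Chen, Li and Xu, whose proof imports the lower bounds of Farrell and of Mannor and Tsitsiklis. We give a short self-contained proof. Both terms of the lower bound follow from one application of the Cauchy–Schwarz inequality to a weighted sum of likelihood ratios. The argument needs no law of the iterated logarithm, no relative entropy, and no localization of the stopping time. The upper bound follows from one concentration lemma. Together with a counting argument, the same lemma proves their guarantee for partition-based evaluation.

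## 1 Introduction

Each test point used to evaluate an LLM costs a call to the model, so it matters how many points a reliable conclusion requires. Wang et al. [1] call this number the *test sample complexity*. Their main theorem [1, Theorem 4.2] determines its order for bounded losses. A second theorem [1, Theorem 5.2] shows that their algorithm Cer-Eval needs fewer points when it is given a suitable partition.

The difficult part is the lower bound, and its existing proofs have two sources of complexity. First, the proof in [1] obtains the terms $\ln\ln(1/\epsilon)$ and $\ln(1/\delta)$ from two separate theorems [2, 3]. These concern expected sample sizes, so they must also be converted to tail bounds. Second, the direct proofs we know separate the scales of $\epsilon$, either by assigning them disjoint windows of stopping times or by decoding them from the data. We therefore ask:

(P1) Can both terms be obtained at once, without separating the scales?

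(P2) How little concentration theory suffices for the upper bounds?

Our contributions are the following.

**1.** We prove the lower bound from one inequality (Lemma 4.3). Likelihood ratios at different scales are weakly correlated, and computing their covariances replaces the separation step.

**2.** We cover all evaluation goals in [1], randomized algorithms, and budgets that depend on the task. When $\epsilon$ is not given to the algorithm, the lower bound holds for every fixed $\delta<1/2$.

**3.** We derive the upper bound and the partition theorem from one lemma, which replaces the five concentration lemmas of [1]. The confidence radii are unchanged.

Section 2 reviews earlier proofs and Section 3 fixes the setting. Sections 4 and 5 state the results, and Section 6 concludes. The appendices contain all proofs. They use two textbook facts, Ville's inequality and the Baire category theorem, both stated there.

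## 2 Related Work

**Sequential lower bounds.** Farrell [2] proved the iterated-logarithm bound using the structure of tests in exponential families and the law of the iterated logarithm. Later proofs were given by Karp and Kleinberg [4] and by Chen and Li [5], and the bound was extended to general hypotheses in [6]. The argument of [5] shows that a correct test rarely stops early, selects alternatives with disjoint stopping windows, and changes measure on each window. Chen, Li and Qiao [7, Lemma 4.1] combined the costs of confidence and of the unknown scale in one bound. Orabona [8] obtained the sharp constant by excluding early stopping, decoding the scale, and applying Fano's inequality.

The statement closest to Lemma 4.3 is a summability inequality of Duchi and Haque [9]. Their proof uses a Cantor family of distributions, conditional two-point bounds, and an induction. It concerns time-uniform estimation and does not cover comparison with a single threshold. The rate and the summability phenomenon are thus known, and our contribution is the proof.

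**Second-moment methods.** Bounding the variance of a mixture of likelihood ratios is Ingster's method [10]. Mixtures over geometric scales produce iterated logarithms in fixed-sample problems such as adaptive testing [11] and change-point detection [12]. We borrow this idea. To apply it to sequential algorithms, we truncate each likelihood ratio at its own budget and weight it by the reciprocal of its second-moment bound.

**Confidence sequences and adaptive sampling.** Combining exponential supermartingales over a geometric grid goes back to Darling and Robbins [13]; see also [14, 15]. Lemma B.1 is this standard argument with constants fitted to the radii of [1]. Our analysis of Cer-Eval bounds the size of a cell at the moment it is selected, a familiar device in adaptive allocation [16].

## 3 Problem Formulation

A *task* consists of a possibly randomized model $f$ and a distribution $P_{XY}$. Evaluating an independent test point reveals a loss $Z=\ell(f(X),Y)$, and the target is $R=\mathbb E Z$. An evaluation algorithm receives $\delta$, calls the model as a black box, and reports confidence intervals (CIs) as it proceeds. It may use an independent random seed $U$.

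**Evaluation goals.** The error level $\epsilon$ arises in three ways in [1]. Each determines the number $N$ of evaluated points.

- **(G1) Prescribed error.** The algorithm receives $\epsilon$ and stops at its first CI of radius at most $\epsilon$.
- **(G2) Flexible error.** The algorithm does not receive $\epsilon$. The user stops it at its first CI of radius at most $\epsilon$.
- **(G3) Threshold.** The algorithm receives $C$ and stops at its first CI that excludes $C$. Here $\epsilon=|R-C|>0$.

**Definition 3.1 (Certified algorithm [1]).** An algorithm is $(n,\epsilon,\delta)$-*certified* on a task if, with probability at least $1-\delta$, we have $N<n$ and every reported CI contains $R$.

Throughout, $0<\epsilon\le e^{-e}$ and $0<\delta<1$. We write

$$
B(\epsilon,\delta)=\frac{\ln(1/\delta)+\ln\ln(1/\epsilon)}{\epsilon^2},
\qquad
\eta_n(\delta)=\sqrt{\frac{2\ln(\log_2 n+1)+\ln(4/\delta)}{n}} .
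$$

The algorithm Seq of [1] reports $\hat R_n\pm\eta_n(\delta)$ after $n$ evaluations, where $\hat R_n$ is the sample mean.

## 4 Intrinsic Limits via a Second Moment

**Assumption 4.1 (Bounded loss).** The loss takes values in $[0,1]$.

**Theorem 4.2.** *Under Assumption 4.1, the following hold for each of (G1), (G2) and (G3).*

- *(Upper bound) On every task, Seq is $(n,\epsilon,\delta)$-certified with $n=O(B(\epsilon,\delta))$. The implied constant is universal.*
- *(Lower bound) No algorithm is, on every task, $(B(\epsilon,\delta)/50,\epsilon,\delta)$-certified for all sufficiently small $\epsilon$ and $\delta$. This holds even if "sufficiently small" depends on the task. For (G2) and (G3), it also holds when $\delta\in(0,1/2)$ is fixed and only $\epsilon$ is small.*

Increasing the budget preserves certification. The theorem therefore excludes every budget $n'(\epsilon,\delta,f,P_{XY})$ such that $n'/B\to0$ on each task as $\epsilon,\delta\to0$, which is the lower bound of [1]. (The statement there prints "$>0$" for this limit. That would contradict its upper bound, and its proof assumes "$=0$".)

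The lower bound rests on the next lemma. Under $\mathbb P_p$, let $Z_1,Z_2,\dots$ be independent Bernoulli$(p)$ variables, independent of $U$.

**Lemma 4.3 (Budget inequality).** *Let $0<C<1$ and $0<\delta<1/2$. Let $\Delta_1,\dots,\Delta_m\in(0,1-C)$ satisfy $\Delta_{k+1}\le\Delta_k/2$. For each $k$, let $E_k$ be an event determined by $U,Z_1,\dots,Z_{n_k}$. Suppose that*

$$
\mathbb P_{C+\Delta_k}(E_k)\ge1-\delta\ \text{ for all }k,
\qquad
\mathbb P_C(E_1\cup\dots\cup E_m)\le\delta .
$$

*Then*

$$
\sum_{k=1}^m\exp\Bigl\{-\frac{n_k\Delta_k^2}{C(1-C)}\Bigr\}\le\frac{3\delta}{(1-2\delta)^2}.
$$

The events may overlap, and the budgets $n_k$ need not be ordered.

**Illustration.** Take $C=1/2$ and $\Delta_k=2^{-k}$ for large $k$. Let $E_k$ be the event that the algorithm concludes $R>C$ within $n_k$ evaluations. If $n_k\le B(\Delta_k,\delta)/4$, the $k$-th term is at least $\delta/(k\ln2)$. The harmonic series diverges, so such budgets are impossible.

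**Remark 4.4.** The claim for fixed $\delta$ cannot extend to (G1). If $\epsilon$ is known, Hoeffding's inequality shows that a single CI based on $\lceil\ln(2/\delta)/(2\epsilon^2)\rceil$ points suffices.

## 5 Partition-Based Evaluation via Counting

Fix a partition $A_1,\dots,A_K$ of the support of $P_{XY}$. Let $\mu_k=\mathbb P(A_k)$, and let $R_k$ and $v_k$ be the mean and variance of the loss given $A_k$. As in the proof in [1], the partition and the masses $\mu_k$ are known. Let $D_n$ be an independent sample of $n$ test points, of which $N_k$ lie in $A_k$. Probabilities in this section are conditional on which cell contains each point.

**Definition 5.1 (Benign partition [1]).** Put $w_k=\max\{v_k,\epsilon^{2/3}\}$. The partition is *benign* if $N_k/n\ge\ln(K+1)\,w_k$ for all $k$.

**Algorithm (Cer-Eval with a given partition [1]).** Points within each cell are taken in dataset order. Start with $m$ warm-up points, including at least one from each cell so that the statistics below are defined. Then repeat:

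1. For each cell, compute the number $n_k$ of evaluated points, their mean $\hat R_k$, and their empirical variance $\hat v_k$ (with divisor $n_k$). With $h_k=\eta_{n_k}(\delta/(4K))$, set
$$
r_k=\tfrac23h_k^2+2h_k\sqrt{\hat v_k+h_k+h_k^2}.
$$
2. Report $\sum_k\mu_k\hat R_k\pm\sum_k\mu_kr_k$. Stop if the radius is at most $\epsilon$ or no point remains.
3. Among cells with points remaining, select one that maximizes $\mu_k|\partial r_k/\partial n_k|$, and evaluate its next point.

The derivative holds $\hat v_k$ fixed. The absolute value is missing from the pseudocode of [1], and we include it to match the rule described there, which selects the largest reduction in uncertainty.

**Theorem 5.2.** *There is a universal constant $c_0$ with the following property. Suppose that Assumption 4.1 holds, $n\ge c_0B(\epsilon,\delta)$, and the partition is benign. Then Cer-Eval is $(n',\epsilon,\delta)$-certified with $n'=2m+3n\ln(K+1)\sum_kw_k$. In particular, for a warm-up of size $m=O(K)$,*

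$$
\rho=\frac{n'}{n}=O\Bigl(\ln(K+1)\sum_{k=1}^K\max\{v_k,\epsilon^{2/3}\}\Bigr).
$$

The proof does not solve for the allocation that the algorithm produces. It only shows that cells which are already accurate receive at most half of all evaluations.

**Remark 5.3.** If the frequencies $N_k/n$ are used in place of $\mu_k$, the same proof certifies the target $\sum_k(N_k/n)R_k$. The analysis in [1] identifies these two sets of weights.

## 6 Conclusion and Further Discussions

The lower bound on test sample complexity follows from one variance computation, and both upper bounds follow from one concentration lemma.

Two matters lie outside this paper. First, we have not optimized constants; see [8] for sharp constants for expected sample sizes. Second, Theorem 5.2 concerns a given partition, as does the proof of its counterpart in [1]. A partition learned from the evaluated losses would need a separate argument.

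## Appendix A. Missing Proofs

### Proof of Lemma 4.3

All moments are taken under $\mathbb P_C$. Put $v=C(1-C)$ and $t_k=n_k\Delta_k^2/v$. The likelihood ratio of $\mathbb P_{C+\Delta_k}$ to $\mathbb P_C$ on $U,Z_1,\dots,Z_{n_k}$ is

$$
L_k=\prod_{i\le n_k}\Bigl(1+\frac{\Delta_k(Z_i-C)}{v}\Bigr),\qquad \mathbb EL_k=1 .
$$

For $j\le k$, independence and the convexity of the exponential give

$$
\operatorname{cov}(L_j,L_k)=\Bigl(1+\frac{\Delta_j\Delta_k}{v}\Bigr)^{\min\{n_j,n_k\}}-1
\le \exp(2^{j-k}t_j)-1\le 2^{j-k}e^{t_j}.
$$

Let $M=\sum_ke^{-t_k}L_k$ and $W=\sum_ke^{-t_k}$. Then

$$
\operatorname{var}M\le\sum_ke^{-t_k}\Bigl(1+2\sum_{j<k}2^{j-k}\Bigr)\le3W .
$$

For $E=\bigcup_kE_k$, we have $\operatorname{cov}(\mathbf 1_E,L_k)\ge\mathbb P_{C+\Delta_k}(E_k)-\mathbb P_C(E)\ge1-2\delta$. By Cauchy–Schwarz,

$$
(1-2\delta)^2W^2\le\operatorname{cov}(\mathbf 1_E,M)^2\le\operatorname{var}(\mathbf 1_E)\operatorname{var}(M)\le3\delta W .
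$$

Dividing by $(1-2\delta)^2W$ proves the lemma. ∎

### Proof of Theorem 4.2

**Upper bound.** By Lemma B.1(a), with probability at least $1-\delta$ every CI of Seq contains $R$. By Lemma B.1(b), the radius at time $n_0=\lceil14B(\epsilon/3,\delta)\rceil$ is at most $\epsilon/3$. A CI of this radius that contains $R$ excludes $R\pm\epsilon$. Hence $N\le n_0$ on this event for all three goals, and $n_0+1=O(B(\epsilon,\delta))$.

**Lower bound.** Suppose such an algorithm exists. Consider tasks in which all test points are identical and the model incurs an independent Bernoulli$(p)$ loss at each call. The observations have law $\mathbb P_p$ whichever points are selected, and $R=p$.

*Choosing the tasks.* For $j\ge3$, let $F_j$ be the set of $p\in[0.4,0.6]$ for which the guarantee holds whenever $\epsilon,\delta\le1/j$. If $\delta$ is fixed, require it for that $\delta$ and all $\epsilon\le1/j$. These sets cover $[0.4,0.6]$. Baire's theorem states that a nondegenerate interval is not a countable union of nowhere dense sets. So some $F_j$ is dense in an open interval. (This step is needed only when "sufficiently small" depends on the task.)

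Fix $C$ in that interval. For all large $k$, choose

$$
p_k=C+3\epsilon_k\in F_j,\qquad 4^{-k}\le\epsilon_k\le2\cdot4^{-k}.
$$

The gaps $\Delta_k=3\epsilon_k$ satisfy $\Delta_{k+1}\le\Delta_k/2$.

*Goals (G2) and (G3).* Use the fixed $\delta$ if there is one, and $\delta=1/j$ otherwise. Take any finite range of large indices $k$, and let $n_k=\lfloor B(\epsilon_k,\delta)/50\rfloor$. Let $E_k$ be the event that the evaluation ends within $n_k$ steps with a CI contained in $(C,\infty)$. Here the error level is $\epsilon_k$ in (G2), and the threshold is $C$ in (G3). The inputs do not depend on $k$, so these events concern a single run.

Certification at $p_k$ gives $\mathbb P_{p_k}(E_k)\ge1-\delta$. In (G2), this is because a CI of radius at most $\epsilon_k$ containing $p_k$ lies above $C$. In (G3), it is because $B(3\epsilon_k,\delta)\le B(\epsilon_k,\delta)$.

For $p\in F_j$ slightly below $C$, the event $\bigcup_kE_k$ forces a wrong CI. In (G2), that CI appears no later than the stop for the smallest $\epsilon_k$ in the range. Hence $\mathbb P_p(\bigcup_kE_k)\le\delta$. This probability is a polynomial in $p$, so the bound also holds at $p=C$.

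Now apply Lemma 4.3. Since $C(1-C)\ge0.24$ and $9/(50\cdot0.24)=3/4$, it gives

$$
\sum_k\Bigl(\frac{\delta}{\ln(1/\epsilon_k)}\Bigr)^{3/4}\le\frac{3\delta}{(1-2\delta)^2}. \tag{1}
$$

As $\ln(1/\epsilon_k)\le k\ln4$, the left side is unbounded when the range grows. This is a contradiction.

*Goal (G1).* Use a single index $k$ and the inputs $\epsilon=\delta=\epsilon_k$. The same reasoning gives (1) with one term and $\delta=\epsilon_k$, which is false for large $k$. ∎

### Proof of Theorem 5.2

**Coverage.** The losses in cell $k$ are independent with mean $R_k$ and variance $v_k$. Extend them to an infinite such sequence. Apply Lemma B.1(a) at level $\delta/(4K)$ to these losses and to their squared deviations from $R_k$. Let $q_k$ be the sample mean of the squared deviations. With probability at least $1-\delta/2$, for all cells and all sample sizes,

$$
|\hat R_k-R_k|\le h_k\min\bigl\{1,\max\{2\sqrt{v_k},h_k\}\bigr\},\qquad |q_k-v_k|\le h_k .
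$$

We work on this event. Since $\hat v_k=q_k-(\hat R_k-R_k)^2$,

$$
v_k\le\hat v_k+h_k+h_k^2,\qquad \hat v_k\le v_k+h_k. \tag{2}
$$

The first inequality gives $|\hat R_k-R_k|\le r_k$. Thus every CI contains $R=\sum_k\mu_kR_k$.

**A quota for each cell.** Let $a_k=n\ln(K+1)w_k$, so that $a_k\le N_k$ by Definition 5.1. Put $x_k=\epsilon/(75\sqrt{w_k})$. Since $\epsilon^{2/3}\le w_k\le1$, we have $\epsilon/75\le x_k\le w_k/75<e^{-e}$. Hence

$$
B\Bigl(x_k,\frac{\delta}{4K}\Bigr)\le\frac{75^2w_k}{\epsilon^2}\Bigl\{\ln\frac{4K}{\delta}+\ln\ln\frac{75}{\epsilon}\Bigr\}
=O\bigl(w_k\ln(K+1)B(\epsilon,\delta)\bigr).
$$

For a large universal $c_0$, it follows that $a_k\ge14B(x_k,\delta/(4K))\ge1$. If $n_k\ge a_k$, Lemma B.1(b) gives $h_k\le x_k\le w_k/75$. Then (2) gives $r_k\le3h_k\sqrt{w_k}\le\epsilon/25$.

Call a cell *wide* if $r_k>\epsilon/25$. We have shown that a wide cell has $n_k<a_k$, so it still has unevaluated points. In particular, the algorithm can stop only with radius at most $\epsilon$.

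**Counting.** Let $N$ be the final number of evaluations. We claim that whenever Step 3 selects cell $k$,

$$
n_k\le\max\{a_k,\ \mu_kN/2\}. \tag{3}
$$

This holds if $k$ is wide, as it always is when $K=1$. Suppose then that $K\ge2$ and $k$ is not wide.

In every cell $j$, direct differentiation gives $r_j\le h_j\,\partial r_j/\partial h_j\le2r_j$ and

$$
-\frac{n_j}{h_j}\frac{dh_j}{dn_j}=\frac12-\frac{1}{\ln(2n_j)\,n_jh_j^2}\in\Bigl[\frac1{12},\frac12\Bigr],
$$

where we used $n_jh_j^2\ge\ln32$ and $\ln2\cdot\ln32>12/5$. Therefore

$$
\frac{r_j}{12n_j}\le\Bigl|\frac{\partial r_j}{\partial n_j}\Bigr|\le\frac{r_j}{n_j}.
$$

The current radius exceeds $\epsilon$, so the wide cells contribute more than $24\epsilon/25$ to it. Their sample sizes sum to at most $N$. Hence some wide cell $j$ has $\mu_jr_j/n_j>24\epsilon/(25N)$. That cell was available for selection, so

$$
\frac{\mu_k\epsilon}{25n_k}\ge\frac{\mu_kr_k}{n_k}\ge\frac{\mu_jr_j}{12n_j}>\frac{2\epsilon}{25N}.
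$$

This proves (3).

By (3), cell $k$ is selected at most $a_k+\mu_kN/2$ times after the warm-up. Summing over cells gives $N\le m+\sum_ka_k+N/2$, so $N\le2m+2\sum_ka_k<n'$. The bound on $\rho$ follows because $K\le\sum_ka_k$. ∎

## Appendix B. Technical Lemma

Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

**Lemma B.1.** *Let $Z_1,Z_2,\dots\in[0,1]$ be independent and identically distributed, with mean $R$ and variance $\sigma^2$. Write $\eta_n=\eta_n(\delta)$.*

*(a) With probability at least $1-\delta$, for all $n\ge1$,*
$$
|\hat R_n-R|\le\eta_n\min\bigl\{1,\max\{2\sigma,\eta_n\}\bigr\}.
$$

*(b) If $0<x\le e^{-e}$ and $n\ge14B(x,\delta)$, then $\eta_n\le x$.*

*Proof.* (a) The function $(e^x-1-x)/x^2$ is increasing, and $e^{3/2}<9/2$. So $e^x\le1+x+\frac89x^2$ for $x\le3/2$. For $0<a\le1$, this gives

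$$
\mathbb E\exp\{\pm\tfrac32a(Z_1-R)\}\le\exp(2a^2\sigma^2).
$$

Thus $\exp\{\pm\frac32an(\hat R_n-R)-2a^2\sigma^2n\}$ is a supermartingale for each sign. Apply Ville's inequality with $a=2^{-j}$ at level $4(j+1)^2/\delta$, for both signs and all $j\ge0$. Outside an event of probability at most $\pi^2\delta/12<\delta$,

$$
\tfrac32a|\hat R_n-R|\le2a^2\sigma^2+\frac1n\ln\frac{4(j+1)^2}{\delta}
\qquad\text{for all }n,j. \tag{4}
$$

The claim is trivial if $\eta_n\ge1$. Otherwise, let $s=\max\{2\sigma,\eta_n\}\le1$ and $j=\lfloor\log_2(s/\eta_n)\rfloor$. Then $y=as/\eta_n$ lies in $[1,2]$. Since $\eta_n\ge n^{-1/2}$, we have $j\le\log_2n$, so the last term of (4) is at most $\eta_n^2$. Hence

$$
|\hat R_n-R|\le\frac{\eta_ns}{3}\Bigl(y+\frac2y\Bigr)\le\eta_ns .
$$

(b) Put $b=x^2B(x,\delta)\ge1$ and $y=nx^2\ge14b$. We have $1+\log_2n\le4(1+\log_2y)\ln(1/x)$. Therefore

$$
n\eta_n^2\le2\ln(1+\log_2y)+3\ln4+2b\le y/2+7b\le y=nx^2 .
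$$

∎
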